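# THE OPTIMAL NUMBER OF CONVEX SUBPROBLEMS FOR QUASI-VARIATIONAL INEQUALITIES WITH A CONVEX GRAPH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many methods treat a quasi-variational inequality (QVI) by solving a sequence of convex subproblems. We determine how many subproblems are needed when the feasible set mapping has a convex graph. We consider QVIs in $n$ variables whose feasible sets are uniformly bounded and depend on the variable through $k$ linear forms. The sets must be nonempty on a fixed neighborhood of the values that these forms take on them. The operator is affine, and monotone if $k<n$. Put $m=\min\{k,n-1\}$. For fixed $m\ge2$, the worst-case number of subproblems needed to find a feasible point with gap at most $\varepsilon$ is $\Theta(\varepsilon^{-(m-1)/2})$. For $m=1$ it is $\Theta(\log(1/\varepsilon))$. The upper bound is attained by a deterministic method that needs no smoothness or contraction property. The lower bound holds for randomized methods that may solve an arbitrary maximal monotone inclusion over the graph in each step, even if the operator is a shifted identity. Methods that use only values and gradients of the smooth dual gap function of Harms, Hoheisel, and Kanzow need $\Omega(\varepsilon^{-m/2})$ evaluations.

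**Key Words:** Quasi-variational inequality, graph-convex mapping, dual gap function, Toland duality, oracle complexity, topological degree, monotone operator.

## 1 Introduction

Let $F:\mathbb R^n\to\mathbb R^n$ be continuous, and let $S:\mathbb R^n\rightrightarrows\mathbb R^n$ have closed, convex, possibly empty values. The *quasi-variational inequality (QVI)* asks for a point $x\in S(x)$ with
$$F(x)^T(z-x)\ge0\qquad\forall z\in S(x).\tag{1}$$
We study the case where the graph of $S$ is closed and convex. It occurs whenever $S(x)$ is described by inequalities that are jointly convex in $(z,x)$, for example in implicit obstacle problems with a concave obstacle.

Known methods solve (1) under additional hypotheses. These include contraction conditions [19], nonsingularity conditions on the KKT system [11], and calmness conditions [16]. For general QVIs, approximate solutions are PPAD-complete to compute [2], and the related Brouwer problem for Lipschitz maps in dimension $d\ge2$ needs $\Theta(\varepsilon^{-(d-1)})$ evaluations [15, 5, 6].

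Dietrich [8] and Harms, Hoheisel, and Kanzow [14] found that a convex graph gives additional structure. For affine $F$, the regularized gap function is then a difference of convex functions. Toland's duality [22] turns it into a smooth dual gap function, which is evaluated by two convex programs. As noted in [14], this function can have stationary points that do not give solutions, and no condition excluding them was found there. This leaves a basic question open: what does a convex graph contribute to solving (1) globally, and is minimizing the dual gap function the best way to use it?

We answer this question in terms of the number of convex subproblems. Write $S(x)=T(Cx)$ with a $k\times n$ matrix $C$, and put $m:=\min\{k,n-1\}$. We assume that $T$ has a compact convex graph and is nonempty on a fixed neighborhood of the image of its range under $C$ (Assumption 3.1). This is a strict form of the classical existence hypothesis of Chan and Pang [4]. Let $F$ be affine, and monotone if $k<n$. For fixed $m\ge1$, we prove the following statements about finding a feasible point with gap at most $\varepsilon$.

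(a) A deterministic method needs $O(\varepsilon^{-(m-1)/2})$ subproblems if $m\ge2$, and $O(\log(1/\varepsilon))$ if $m=1$. The bound has no further dependence on $n$.

(b) No randomized method does better in the worst case, even if $F(x)=x+b$ and each step may solve any maximal monotone inclusion over the graph.

(c) Methods that learn about $S$ only from values and gradients of the dual gap function need $\Omega(\varepsilon^{-m/2})$ evaluations in the worst case.

For Lipschitz constraints without a convex graph, inspecting one feasible set at a time takes $\Omega(\varepsilon^{-(m-1)})$ steps (Remark 5.5). Thus a convex graph halves this exponent, and no reformulation evaluated by convex subproblems can lower it further. We are not aware of earlier matching bounds for this class.

Several ingredients are known. Piecewise linear interpolation of fixed point problems is classical [21], and the bisection scheme follows Chen and Deng [5]. A uniform grid in proximal coordinates underlies the approximation of convex bodies by Dudley [9] and Bronshteyn and Ivanov [3]. Vavasis [23] obtained a square root saving for indefinite quadratic programs of low rank. Adsul et al. [1] reduce games of rank $k$ to $k$-dimensional fixed point problems, and use bisection for $k=1$. Our lower bound reduces to a theorem of Chen and Teng [6].

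There are three new steps. Interpolation in Toland's dual variable gives exactly feasible points with second-order error for nonsmooth QVIs. A homotopy removes one dimension when $k=n$. Finally, a locality lemma shows that an arbitrary monotone subproblem reveals only a bounded amount of information about our hard instances.

Section 2 collects the tools. Section 3 gives the method for monotone operators, and Section 4 treats arbitrary operators with $k=n$. The lower bounds are proved in Section 5, and Section 6 contains final remarks.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\mathbb B$ is the closed unit ball. For a closed convex set $\Omega$, we write $P_\Omega$, $N_\Omega$, and $\delta_\Omega$ for the projection, the normal cone, and the indicator function. The domain, range, and graph of a mapping are denoted by dom, rge, and gph. Subscripts in $O_k(\cdot)$ show what the constant depends on.

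## 2 Preliminaries

We begin with the measures of accuracy. Let $X:=\{x\mid x\in S(x)\}$. For $\alpha>0$, the *regularized gap function* is
$$g_\alpha(x):=\sup_{z\in S(x)}\Big[F(x)^T(x-z)-\frac\alpha2\|z-x\|^2\Big].$$

**Definition 2.1** *A point $x$ is an $\varepsilon$-solution of the QVI if $x\in X$ and $F(x)^T(z-x)\ge-\varepsilon$ for all $z\in S(x)$.*

An $\varepsilon$-solution satisfies $g_\alpha(x)\le\varepsilon$ for every $\alpha$. For affine $F$, our methods produce $\varepsilon$-solutions. Our lower bounds apply already to the weaker requirement that $x\in X$ and $g_\alpha(x)\le\varepsilon$.

Suppose that $F$ is affine, $\operatorname{gph}S$ is closed and convex, and $X\ne\emptyset$. By [14, Section 3], the functions
$$f_\alpha(x):=\frac\alpha2\|x\|^2+\frac1{2\alpha}\|F(x)\|^2+\delta_X(x),\qquad h_\alpha(x):=\frac\alpha2\|x\|^2+\frac\alpha2\operatorname{dist}^2\Big(x-\frac1\alpha F(x),S(x)\Big)$$
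are lower semicontinuous and strongly convex, and $g_\alpha=f_\alpha-h_\alpha$ on $X$. Their conjugates are continuously differentiable, and the gradients are the unique maximizers in the definition of the conjugates. The *dual gap function* is $d_\alpha^*:=h_\alpha^*-f_\alpha^*$. The Fenchel inequality gives the following standard relations.

**Lemma 2.2** *In this setting, the following statements hold:*

*(a) For every $y$, the point $x=\nabla f_\alpha^*(y)$ lies in $X$ and satisfies $g_\alpha(x)\le d_\alpha^*(y)$.*

*(b) If $x\in X$ and $y\in\partial h_\alpha(x)$, then $d_\alpha^*(y)\le g_\alpha(x)$.*

**Proof.** In (a), we have $f_\alpha(x)=x^Ty-f_\alpha^*(y)$ and $h_\alpha(x)\ge x^Ty-h_\alpha^*(y)$. In (b), we have $h_\alpha^*(y)=x^Ty-h_\alpha(x)$ and $f_\alpha^*(y)\ge x^Ty-f_\alpha(x)$. Subtraction gives both claims. □

Next, let $Y\subset\mathbb R^d$ be a cube and let $N$ be a power of two. Divide $Y$ into $N^d$ cells of side $\Delta$, and subdivide these by the standard Kuhn triangulation [21]. Each $y\in Y$ is a convex combination $\sum_i\lambda_iy_i$ of the vertices of the smallest simplex containing it. If vectors $a_i$ are attached to the grid points $y_i$, their *interpolant* is the continuous function
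$$\bar a=\bar a(y):=\sum_i\lambda_ia_i.$$

**Lemma 2.3** *If $a_i+b_i=y_i$ at all grid points, then for every $y\in Y$,*
$$\sum_i\lambda_ia_i^Tb_i\le\bar a^T\bar b+\frac{d\Delta^2}{16}.$$

**Proof.** Since $a^Tb\le\frac14\|a+b\|^2$, we have
$$\sum_i\lambda_ia_i^Tb_i-\bar a^T\bar b=\sum_i\lambda_i(a_i-\bar a)^T(b_i-\bar b)\le\frac14\sum_i\lambda_i\|y_i-y\|^2.$$
The last sum does not decrease if $y$ is replaced by the center of the cell, and it then equals $d\Delta^2/4$. □

The next result is a degree version of the bisection in [5]. We use the standard properties of the Brouwer degree, see [12, Section 2.1]. A *query* reveals the data attached to one grid point.

**Lemma 2.4** *Let $Z=Y$ or $Z=Y\times[0,4]$, and let $\Theta:Z\to\mathbb R^{\dim Z}$ be continuous. Suppose that $\Theta(y)$, respectively $\Theta(y,\cdot)$, is determined by the data at the vertices of the smallest simplex containing $y$. In the second case, suppose also that $\Theta(\cdot,0)$ and $\Theta(\cdot,4)$ are known. Then one can either find a zero of $\Theta$, or establish that $\Theta$ has no zero on $\partial Z$ and has degree zero on $Z$. This takes $O_d(N^{d-1})$ queries if $d\ge2$, and $O(1+\log N)$ queries if $d=1$.*

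**Proof.** For a cube $Y'$ made of cells, let $Z'$ be the part of $Z$ over $Y'$. The data on $\partial Y'$ determine $\Theta$ on $\partial Z'$. They therefore give either a zero on $\partial Z'$ or the degree on $Z'$.

Query $\partial Y$, and stop if a zero is found or the degree is zero. Otherwise, suppose that the current cube has $2^j$ cells per side, $j\ge1$, and nonzero degree. Split it into $2^d$ equal cubes and query their boundaries. These contain at most $3d(2^j+1)^{d-1}$ grid points. Unless a zero is found, additivity of the degree gives a smaller cube with nonzero degree.

When a single cell remains, $\Theta$ is completely known over it and has a zero there. Summing over $j\le\log_2N$ gives the bound. □

Finally, let $\Gamma:=\{0,\dots,N\}^m$. A function $\varphi:\Gamma\to\{0,\pm e_1,\dots,\pm e_m\}$ is a *discrete Brouwer function* if $j+\varphi(j)\in\Gamma$ for all $j$, and $\|\varphi(j)-\varphi(j')\|_\infty\le1$ whenever $\|j-j'\|_\infty\le1$.

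**Theorem 2.5** (Chen and Teng [6]) *For every $m\ge2$ there is $c_m>0$ such that the following holds for all large $N$. A randomized algorithm that finds a zero of each discrete Brouwer function on $\Gamma$ with probability at least $1/2$ needs $c_mN^{m-1}$ evaluations in the worst case.*

For $m=1$, at least $\log_3((N+1)/2)$ evaluations are needed. Indeed, the $N+1$ functions $j\mapsto\operatorname{sign}(j_0-j)$ have different zeros, and a deterministic algorithm with $q$ evaluations has at most $3^q$ outputs. Averaging over $j_0$ gives the randomized bound.

## 3 The Dual Bisection Method

We now specify the class of QVIs.

**Assumption 3.1** *We have $S(x)=T(Cx)$, where $C\in\mathbb R^{k\times n}$ has rank $k$, $C=I$ if $k=n$, and $T:\mathbb R^k\rightrightarrows\mathbb R^n$. There are constants $\rho,R,M>0$ such that:*

*(a) The set $G:=\operatorname{gph}T$ is nonempty, closed, convex, and contained in $R\mathbb B\times R\mathbb B$.*

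*(b) $C(\operatorname{rge}T)+\rho\mathbb B\subset\operatorname{dom}T$.*

*(c) $F$ is continuous, and $\|F(x)\|\le M$ for $x\in R\mathbb B$.*

For example, let $T(u)=\{z\in K\mid s(z,u)\le0\}$ for $\|u\|\le R$, with $K$ compact and convex and with jointly convex constraints $s$. Then (b) holds if the constraints are consistent for all $u$ within distance $\rho$ of $CK$. It matters that $T$ may have empty values, as in [14], because a graph-convex mapping on all of $\mathbb R^k$ with uniformly bounded, nonempty, closed values is constant.

**Definition 3.2** *A* convex subproblem *is given by a maximal monotone operator $\Psi$ on $\mathbb R^k\times\mathbb R^n$. An* answer *is a pair $(w,\nu)$ with*
$$w\in G,\qquad\nu\in N_G(w),\qquad-\nu\in\Psi(w).$$
*Solving the subproblem means obtaining some answer, or the information that none exists.*

A *method* knows $F,C,\rho,R,M$ and learns about $T$ only by solving adaptively chosen convex subproblems. It must work for every valid choice of answers. We count the subproblems and leave all other computations unrestricted.

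This model is generous. It includes every convex program over $G$ that has a KKT point, together with its multipliers. In particular, it includes projections onto $G$ and $X$ and the evaluation of $f_\alpha^*$ and $h_\alpha^*$; the existence of multipliers follows as in Lemma 4.1 below. It also includes monotone variational inequalities over $S(x)$ when $Cx\in\operatorname{int}\operatorname{dom}T$.

For $0<\varepsilon\le2MR$, let $N$ be the least power of two with
$$N\ge4R\sqrt{\frac{kM}{\rho\varepsilon}}.\tag{2}$$
In the rest of this section, $F$ is monotone. Put $s:=\rho/(2M)$ and $Y:=[-4R,4R]^k$. To a grid point $y_i\in Y$ we attach a pair $(u_i,x_i)\in G$ with
$$\frac1s(u_i-y_i)^T(u'-u_i)+F(x_i)^T(x'-x_i)\ge-\frac\varepsilon2\qquad\forall(u',x')\in G.\tag{3}$$
This is an approximate solution of a monotone variational inequality on the compact convex set $G$. An exact solution exists and is obtained from one convex subproblem.

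For constant $F$, the exact $u_i$ is the gradient at $y_i$ of the conjugate of
$$u\mapsto\tfrac12\|u\|^2+s\min_{x\in T(u)}F^Tx.$$
Thus $y$ plays the role of the dual variable in [8, 14].

**Algorithm 3.3** Apply Lemma 2.4 to $\Theta(y):=\bar u(y)-C\bar x(y)$ on $Y$, computing $(u_i,x_i)$ only when $y_i$ is queried. Return $\bar x(y)$ for the zero $y$ that is found.

The pairs $(u_i,x_i)$ need not depend continuously on $y_i$. Nevertheless, their interpolants satisfy a version of (3) with an error of second order in the mesh size.

**Lemma 3.4** *Let Assumption 3.1 hold with $F$ monotone. Let $y\in Y$ and $\bar p:=(y-\bar u)/s$. Then $(\bar u,\bar x)\in G$, and*
$$F(x')^T(x'-\bar x)\ge\bar p^T(u'-\bar u)-\varepsilon\qquad\forall(u',x')\in G.\tag{4}$$
*If $F$ is affine, (4) also holds with $F(\bar x)$ in place of $F(x')$.*

**Proof.** The first claim follows from the convexity of $G$. Put $p_i:=(y_i-u_i)/s$. Averaging (3) and applying Lemma 2.3 to $sp_i+u_i=y_i$ gives
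$$\sum_i\lambda_iF(x_i)^T(x'-x_i)\ge\bar p^T(u'-\bar u)-\frac{k\Delta^2}{16s}-\frac\varepsilon2.$$
Here $\Delta=8R/N$, so (2) gives $k\Delta^2/(16s)=8kMR^2/(\rho N^2)\le\varepsilon/2$.

By monotonicity, the left-hand side is at most $F(x')^T(x'-\bar x)$. If $F(x)=Ax+b$, it equals
$$F(\bar x)^T(x'-\bar x)-\sum_i\lambda_i(x_i-\bar x)^TA(x_i-\bar x),$$
and the last sum is nonnegative. □

The use of the dual variable is essential here. Take $T(u)=[|u|,1]$ and $F=1$. Interpolating the solutions over $T(-\Delta/2)$ and $T(\Delta/2)$ gives a point with gap $\Delta/2$ over $T(0)$, which is an error of first order.

**Theorem 3.5** *Let Assumption 3.1 hold with $F$ monotone, and let $0<\varepsilon\le2MR$. Algorithm 3.3 solves at most*
$$O_k\Big(\Big(\frac{MR^2}{\rho\varepsilon}\Big)^{(k-1)/2}\Big)\ \text{ if }k\ge2,\qquad O\Big(\log\Big(2+\frac{MR^2}{\rho\varepsilon}\Big)\Big)\ \text{ if }k=1$$
*subproblems (3), and returns a point $x\in X$ with the following properties:*

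*(a) If $F$ is affine, then $x$ is an $\varepsilon$-solution.*

*(b) If $F$ is Lipschitz with constant $L>0$, then $g_\alpha(x)\le\max\{1,2L/\alpha\}\,\varepsilon$ for all $\alpha>0$.*

**Proof.** We first show that $\Theta$ has degree one on $Y$. Let $y\in\partial Y$. Then $\|y-\bar u\|\ge3R$, and hence $\rho\|\bar p\|\ge6MR$. By Assumption 3.1 (b), we can take $u':=C\bar x+\rho\bar p/\|\bar p\|$ and some $x'\in T(u')$ in (4). The left-hand side of (4) is at most $2MR$. Therefore
$$\bar p^T\Theta(y)\ge\rho\|\bar p\|-2MR-\varepsilon>0.$$
So the segment from $\Theta(y)$ to $y-\bar u(y)$ avoids the origin. The segment from $y-\bar u(y)$ to $y$ also avoids it, because $\|\bar u\|<\|y\|$. By homotopy invariance, the degree is one.

Lemma 2.4 now gives a zero $y$ within the stated number of queries. Put $x:=\bar x(y)$. Since $\bar u=Cx$ and $(\bar u,x)\in G$, we have $x\in X$. Taking $u'=\bar u$ in Lemma 3.4 proves (a). It also shows that $F(x')^T(x-x')\le\varepsilon$ for all $x'\in S(x)$.

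For (b), let $z\in S(x)$, $\tau:=\min\{1,\alpha/(2L)\}$, and $x':=x+\tau(z-x)\in S(x)$. Then
$$F(x)^T(x-z)\le F(x')^T(x-z)+L\tau\|z-x\|^2\le\frac\varepsilon\tau+\frac\alpha2\|z-x\|^2.$$
This proves (b). □

Apart from the subproblems and the formation of $Cx_i$ and of the output, Algorithm 3.3 works with a piecewise linear map in $\mathbb R^k$. Its degree is a signed count of boundary simplices. If $G$ is a rational polytope and $F$ is a rational monotone affine map, each subproblem is a monotone linear complementarity problem, which is solvable in polynomial time [17]. For fixed $k$, the whole algorithm then runs in time polynomial in the input length and $N$.

## 4 Nonmonotone Operators

We now take $k=n$, so that $T=S$, and drop monotonicity. The exponent can also be lowered. A solution with $F(x)\neq0$ lies on the boundary of $X$, and we exploit this by placing the grid on the surface of a cube. The subproblems are projections onto $X$ with their multipliers.

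**Lemma 4.1** *Let Assumption 3.1 hold with $k=n$. Then $X\neq\emptyset$. For every $y$, with $x:=P_X(y)$, there are vectors $p,q$ such that*
$$(p,q)\in N_G(x,x),\qquad p+q=y-x.\tag{5}$$

**Proof.** The set $K:=\operatorname{rge}S+\rho\mathbb B$ is compact, convex, and contained in $\operatorname{dom}S$. For $\|a\|\le\rho$, the mapping $S(\cdot)-a$ sends $K$ into itself, so it has a fixed point by Kakutani's theorem. Hence $X\ne\emptyset$, and the convex function
$$V(a):=\inf\{\tfrac12\|x'-y\|^2\mid(x',x'+a)\in G\}$$
is finite near $0$. Choose $q\in\partial V(0)$. Then $(x,x)$ minimizes $\frac12\|x'-y\|^2-q^T(z'-x')$ over $(x',z')\in G$. The optimality condition is (5). □

A triple $(x,p,q)$ as in (5) is obtained from one convex subproblem. Take for $\Psi$ the subdifferential of $\frac12\|x'-y\|^2$ plus the indicator of the diagonal.

Let $Y:=[-2R,2R]^n$, with $N$ as in (2). Attach such a triple $(x_i,p_i,q_i)$ to every grid point $y_i\in\partial Y$.

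**Lemma 4.2** *Let Assumption 3.1 hold with $k=n$, and put $\eta:=\rho\varepsilon/(16M)$. For every $y\in\partial Y$, we have $\bar x\in X$, and the following statements hold:*

*(a) $\bar p^T(x'-\bar x)+\bar q^T(z'-\bar x)\le\eta$ for all $(x',z')\in G$.*

*(b) $\|\bar q+\sigma\bar p\|\ge\rho/4$ for all $\sigma\in[0,1]$.*

**Proof.** Since $X$ is convex, $\bar x\in X$.

(a) By (5), we have $p_i^Tx'+q_i^Tz'\le(y_i-x_i)^Tx_i$. Average these inequalities and apply Lemma 2.3 with $\Delta=4R/N$. The error is at most $nR^2/N^2\le\eta$.

(b) Put $w:=\bar p+\bar q=y-\bar x$ and $e:=\bar q+\sigma\bar p$. Then $\|w\|\ge R$, and
$$(1-\sigma)\bar p=w-e,\qquad(1-\sigma)\bar q=e-\sigma w.$$
Multiplying (a) by $1-\sigma$ gives
$$w^T(x'-\bar x)-\sigma w^T(z'-\bar x)-e^T(x'-z')\le\eta.\tag{6}$$
Let $\hat z$ maximize $w^Tz$ over $\operatorname{rge}S$, and put $\mu:=w^T(\hat z-\bar x)\ge0$. Choose $x':=\hat z+\rho w/\|w\|\in\operatorname{dom}S$ and $z'\in S(x')$. Then
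$$w^T(x'-\bar x)=\mu+\rho\|w\|,\qquad\sigma w^T(z'-\bar x)\le\mu.$$
Hence (6) yields $2R\|e\|\ge\rho R-\eta$. Since $\varepsilon\le2MR$, the right-hand side is at least $\rho R/2$. □

**Theorem 4.3** *Let Assumption 3.1 hold with $k=n\ge2$, and let $0<\varepsilon\le2MR$. Then an $\varepsilon$-solution can be found deterministically with*
$$O_n\Big(\Big(\frac{MR^2}{\rho\varepsilon}\Big)^{(n-2)/2}\Big)\ \text{ if }n\ge3,\qquad O\Big(\log\Big(2+\frac{MR^2}{\rho\varepsilon}\Big)\Big)\ \text{ if }n=2$$
*subproblems (5). The continuous operator $F$ need not be monotone.*

**Proof.** Compute one point $x^0\in X$. On $\partial Y\times[0,4]$, define the continuous map
$$\Theta(y,\tau):=\begin{cases}F\big(x^0+\tau(\bar x-x^0)\big),&0\le\tau\le1,\\(2-\tau)F(\bar x)+(\tau-1)\bar q,&1\le\tau\le2,\\\bar q+(\tau-2)\bar p,&2\le\tau\le3,\\y-(4-\tau)\bar x,&3\le\tau\le4.\end{cases}$$

We first show that every zero gives an $\varepsilon$-solution. There is no zero with $\tau\ge2$, by Lemma 4.2 (b) and because $\|\bar x\|<\|y\|$. A zero with $\tau\le1$ gives a point of $X$ at which $F$ vanishes, and this is an exact solution. At a zero with $1<\tau<2$, we have $F(\bar x)=-t\bar q$ with
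$$0\le t=\|F(\bar x)\|/\|\bar q\|\le4M/\rho.$$
Lemma 4.2 (a), with $x'=\bar x$, then gives $F(\bar x)^T(z-\bar x)\ge-t\eta\ge-\varepsilon$ for all $z\in S(\bar x)$.

It remains to find a zero. The maps $\Theta(\cdot,0)\equiv F(x^0)$ and $\Theta(y,4)=y$ are known without further queries. We may therefore apply Lemma 2.4, with $d=n-1$, to $Y_j\times[0,4]$ for each of the $2n$ facets $Y_j$ of $Y$. This takes the stated number of subproblems.

Suppose that no zero is found. Then $\Theta$ has no zero on the boundary of any of these boxes and has degree zero on each. By Hopf's extension theorem, its boundary values extend to a zero-free continuous map on each box. These extensions fit together. They form a homotopy in $\mathbb R^n\setminus\{0\}$ between a constant map and the inclusion of $\partial Y$, which is impossible. □

**Example 4.4** Let $c:[-2,2]^n\to[-1,1]^n$ be continuous with convex components. Put $F\equiv(1,\dots,1)^T$ and
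$$S(x):=\{z\in[-1,1]^n\mid z\ge c(x)\}\qquad\text{for }x\in[-2,2]^n,$$
with $S(x)=\emptyset$ elsewhere. An $\varepsilon$-solution satisfies $\|x-c(x)\|_1\le\varepsilon$. Thus an approximate fixed point of $c$ is found with $O_n(\varepsilon^{-(n-2)/2})$ convex programs if $n\ge3$, and with $O(\log(1/\varepsilon))$ in the plane. ◊

## 5 Lower Bounds

Fix $m\ge1$ and put $Q:=[-1,1]^m$. For $0<\eta\le1/4$, call a $C^2$ map $v:\mathbb R^m\to\mathbb R^m$ *$\eta$-admissible* if:

- $\|v\|\le\eta$ and $\|v'\|\le1$ everywhere;
- $\|v''(u)[e,e]\|\le\|e\|^2$ for all $u,e$;
- $\pm v_i\le0$ on the facet $\{u\in Q\mid u_i=\pm1\}$, for each $i$.

The last property and $\|v'\|\le1$ imply that $u+v(u)\in Q$ for $u\in Q$. Define
$$\gamma_v(u,\tau,\zeta):=\|u\|^2+\|\zeta-u-v(u)\|-\tau,$$
$$T_v(u):=\{(\tau,\zeta)\in[0,6m]\times Q\mid\gamma_v(u,\tau,\zeta)\le0\}\qquad(u\in2Q),$$
and put $T_v(u):=\emptyset$ for $u\notin2Q$.

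We write $x=(t,\xi)\in\mathbb R\times\mathbb R^m$ and use these mappings in two ways.

(i) For $k=m<n$, take $Cx:=\xi$ and $T:=T_v$. If $n>m+1$, append coordinates that vanish on all sets $T(u)$.

(ii) For $k=n=m+1$, take $S(t,\xi):=T_v(\xi)$ for $-1\le t\le6m+1$, and $S(t,\xi):=\emptyset$ otherwise.

In both cases the graph has the form $G_v=\{w\in G^0\mid\gamma_v(w)\le0\}$, where $G^0$ is a box independent of $v$. We denote by $u(w)$ the component of $w$ at which $v$ is evaluated.

**Lemma 5.1** *Let $v$ be $\eta$-admissible. Let $F(x)=x+(\sqrt m+1)e_1$ or $F\equiv e_1$, where $e_1$ is the direction of $t$. Then:*

*(a) The function $\gamma_v(w)-\frac12\|u(w)\|^2$ is convex, and Assumption 3.1 holds with $\rho=1$, $R=9m$, and $M=11m$.*

*(b) Every $x=(t,\xi)\in X$ satisfies $\xi\in Q$ and $g_\alpha(x)\ge\min\{\|v(\xi)\|/2,\,1/(4\alpha)\}$.*

**Proof.** (a) The function in question is the maximum, over $\|e\|\le1$, of
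$$\tfrac12\|u\|^2+e^T(\zeta-u-v(u))-\tau.$$
Each of these functions is convex by the bound on $v''$. For $u\in2Q$, the point $(6m,P_Q(u))$ lies in $T_v(u)$, since $4m+\sqrt m+1\le6m$. Together with $Q+\mathbb B\subset2Q$, this gives Assumption 3.1 (b). The bounds $R$ and $M$ are immediate.

(b) Feasibility gives $\xi\in Q$, $t\ge0$, and $D:=t-\|\xi\|^2\ge\|v(\xi)\|$. We may assume that $D>0$. The point $z:=(\|\xi\|^2,\xi+v(\xi))$ belongs to $S(x)$, and $\|z-x\|^2\le2D^2$. For both choices of $F$ we have $F(x)^T(x-z)\ge D$; in the first case this uses $\|\xi\|\le\sqrt m$.

Test the supremum defining $g_\alpha$ with $x+\lambda(z-x)$, where $\lambda:=\min\{1,1/(2\alpha D)\}$. This gives
$$g_\alpha(x)\ge\lambda D-\alpha\lambda^2D^2\ge\lambda D/2,$$
which proves the claim. □

A convex subproblem is a global problem and could in principle reveal distant parts of $v$. The following key result shows that it does not.

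**Lemma 5.2** *Fix $\eta$ and a maximal monotone operator $\Psi$. Then at least one of the following statements holds:*

*(a) One pair $(w,\nu)$ is an answer for all $\eta$-admissible $v$.*

*(b) Any two answers $(w,\nu)$ and $(w',\nu')$, for possibly different $\eta$-admissible maps $v$ and $v'$, satisfy $\|u(w)-u(w')\|\le4\sqrt\eta$.*

**Proof.** Suppose that (b) fails for two answers. Put $\ell:=\|u(w)-u(w')\|$, so that $\ell^2>16\eta$.

The box $G^0$ contains a point with $u=\zeta=0$ and $\tau=2$, at which $\gamma_v<0$. By Slater's condition,
$$\nu=\nu_0+\lambda d,\qquad\nu_0\in N_{G^0}(w),\quad d\in\partial\gamma_v(w),\quad\lambda\ge0,\quad\lambda\gamma_v(w)=0.$$
Decompose $\nu'$ in the same way, with multiplier $\lambda'$.

Any two of the functions $\gamma_v$ differ by at most $2\eta$. Hence $\gamma_v(w')\le2\eta$, and Lemma 5.1 (a) gives
$$\nu^T(w'-w)\le\lambda d^T(w'-w)\le\lambda\big(\gamma_v(w')-\gamma_v(w)-\tfrac12\ell^2\big)\le\lambda\big(2\eta-\tfrac12\ell^2\big).$$
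Add the corresponding inequality for $\nu'$ and use the monotonicity of $\Psi$. This yields
$$0\le(\nu'-\nu)^T(w-w')\le(\lambda+\lambda')\big(2\eta-\tfrac12\ell^2\big).$$
The last factor is negative. Therefore $\lambda=\lambda'=0$ and $(\nu'-\nu)^T(w-w')=0$. In particular, $\nu\in N_{G^0}(w)$ and $\nu'\in N_{G^0}(w')$.

We now use a simple fact. If $(w,a)$ and $(w',a')$ lie in the graph of a maximal monotone operator and $(a-a')^T(w-w')=0$, then so does their midpoint $(\hat w,\hat a)$. Indeed, for every $(w'',a'')$ in the graph,
$$(\hat a-a'')^T(\hat w-w'')=\tfrac12(a-a'')^T(w-w'')+\tfrac12(a'-a'')^T(w'-w'')\ge0,$$
and maximality applies.

Applied to $\Psi$ and to $N_{G^0}$, this shows that the midpoint $(\hat w,\hat\nu)$ of the two answers satisfies $-\hat\nu\in\Psi(\hat w)$ and $\hat\nu\in N_{G^0}(\hat w)$. For any $\eta$-admissible $v''$, Lemma 5.1 (a) gives
$$\gamma_{v''}(\hat w)\le\tfrac12\gamma_{v''}(w)+\tfrac12\gamma_{v''}(w')-\tfrac18\ell^2\le2\eta-\tfrac18\ell^2<0.$$
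Hence $\hat w\in G_{v''}$ and $\hat\nu\in N_{G_{v''}}(\hat w)$. This is (a). □

**Theorem 5.3** *Let $m\ge1$ and $\alpha>0$, and let either $k=m<n$ or $k=n=m+1$. Consider the QVIs with $F(x)=x+(\sqrt m+1)e_1$ that satisfy Assumption 3.1 with $\rho=1$, $R=9m$, and $M=11m$. Suppose that a randomized method returns, for each of them and with probability at least $1/2$, a point $x\in X$ with $g_\alpha(x)\le\varepsilon$. Then, for all sufficiently small $\varepsilon$, it solves in the worst case*
$$\Omega_m\big(\varepsilon^{-(m-1)/2}\big)\ \text{ if }m\ge2,\qquad\Omega\big(\log(1/\varepsilon)\big)\ \text{ if }m=1$$
*convex subproblems.*

**Proof.** Let $\varphi$ be a discrete Brouwer function on $\{0,\dots,N\}^m$, where $N$ will be chosen below. Identify its domain with the grid of width $\Delta:=2/N$ in $Q$. Fix a smooth function $\omega\ge0$ on $\mathbb R$ with support in $[-1,1]$ whose integer translates sum to one. Put $\eta:=c\Delta^2$ and
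$$v(u):=\eta\sum_a\varphi(a)\prod_{i=1}^m\omega\Big(\frac{u_i-a_i}\Delta\Big),\tag{7}$$
where the sum runs over the grid points.

At most $2^m$ terms are nonzero at any point. Thus $\|v'\|=O_m(c\Delta)$ and $\|v''\|=O_m(c)$. On a facet of $Q$, only grid points of that facet contribute, and there $\varphi$ does not point outward. Hence $v$ is $\eta$-admissible for a sufficiently small $c=c(m)\le1/25$.

For $u\in Q$, the vector $v(u)/\eta$ is a convex combination of the values of $\varphi$ at the vertices of a cell containing $u$. No two of these values are opposite unit vectors. If none is zero, the combination has $\ell_1$-norm one, and so $\|v(u)\|\ge\eta/\sqrt m$.

Choose $N$ of order $\varepsilon^{-1/2}$ such that $\varepsilon<\eta/(2\sqrt m)$, and let $\varepsilon<1/(4\alpha)$. By Lemma 5.1 (b), a successful output $(t,\xi)$ then has $\xi$ in a cell with a zero of $\varphi$ among its vertices.

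It remains to simulate a convex subproblem $\Psi$ by evaluations of $\varphi$. In case (a) of Lemma 5.2, return the common answer. If no $\eta$-admissible map has an answer, report that none exists.

Otherwise, there is a point $u_\Psi$, depending only on $\Psi$ and $\eta$, such that all answers for all such maps satisfy $\|u(w)-u_\Psi\|\le4\sqrt\eta<\Delta$. Whether $(w,\nu)$ is an answer depends only on $v$ near $u(w)$. So the entire set of answers is determined by $v$ on the ball of radius $\Delta$ around $u_\Psi$. By (7), it is determined by at most $5^m$ values of $\varphi$.

A method with $q$ subproblems therefore finds a zero of $\varphi$ with at most $5^mq+2^m$ evaluations. Theorem 2.5 and the observation following it complete the proof. □

Combining Theorems 3.5, 4.3, and 5.3 gives our main result.

**Theorem 5.4** *Let $m:=\min\{k,n-1\}\ge1$, and fix $0<\rho\le1$, $R\ge9m$, and $M\ge11m$. Consider the QVIs satisfying Assumption 3.1 in which $F$ is affine, and monotone if $k<n$. As $\varepsilon\to0$, the worst-case number of convex subproblems needed to find an $\varepsilon$-solution is*
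$$\Theta\big(\varepsilon^{-(m-1)/2}\big)\ \text{ if }m\ge2,\qquad\Theta\big(\log(1/\varepsilon)\big)\ \text{ if }m=1.$$
*This holds both for deterministic methods and for randomized methods with success probability at least $1/2$. The constants depend only on $m,\rho,R,M$.*

**Remark 5.5** Delete the term $\|u\|^2$ from $\gamma_v$, and take $\eta=c\Delta$ in (7). The sets $T_v(u)$ remain convex and are described by a Lipschitz inequality, but the graph need not be convex. The proof of Lemma 5.1 (b) still applies, with $D=t$ and $z=(0,\xi+v(\xi))$. Each set $T_v(u)$ is determined by $2^m$ values of $\varphi$. A method that inspects one set per step therefore needs $\Omega_m(\varepsilon^{-(m-1)})$ steps for $m\ge2$.

We finally return to the dual gap function. A *dual gap evaluation* at a point $y$, with a parameter $\beta>0$ chosen by the method, returns the values and gradients of both $f_\beta^*$ and $h_\beta^*$ at $y$. The spectral and conjugate gradient methods in [14] use no other information about $S$.

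**Theorem 5.6** *Let $k=m\ge1$, $n=m+1$, and $\alpha>0$. Consider the QVIs with $F\equiv e_1$ that satisfy Assumption 3.1 with $\rho=1$, $R=9m$, and $M=11m$. Suppose that a randomized algorithm learns about $S$ only by dual gap evaluations and returns, with probability at least $1/2$, a point $x\in X$ with $g_\alpha(x)\le\varepsilon$. Then, for all sufficiently small $\varepsilon$, it needs $\Omega_m(\varepsilon^{-m/2})$ evaluations in the worst case. The same holds for finding $y$ with $d_\alpha^*(y)\le\varepsilon$.*

**Proof.** Fix a smooth map $U:\mathbb R^m\to\mathbb B$ with $U(u)=u/\|u\|$ for $\|u\|\ge1$. Fix also a smooth function $\chi:\mathbb R^m\to[0,1]$ that equals one for $\|u\|\le1/2$ and zero for $\|u\|\ge3/4$. Let $\Delta\le1/4$ and $\eta:=c\Delta^2$. For each center $a\in3\Delta\mathbb Z^m$ with $\|a\|\le1/4$, put
$$v_a(u):=\eta\,U\Big(\frac{\chi(u)a-u}\Delta\Big),\qquad B_a:=a+\Delta\mathbb B.$$
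There are $K=\Omega_m(\Delta^{-m})$ centers, and the balls $B_a$ are at mutual distance at least $\Delta$. For sufficiently small $c=c(m)\le1/64$, all $v_a$ are $\eta$-admissible. Moreover, $\|v_a\|=\eta$ outside $B_a$, and $v_a(u)$ is independent of $a$ for $\|u\|\ge3/4$.

Choose $\Delta$ of order $\sqrt\varepsilon$ with $\varepsilon<\eta/2$, and let $\varepsilon<1/(4\alpha)$. By Lemma 5.1 (b), a successful output for the instance $v_a$ has $\xi\in B_a$.

We claim that, for two centers $a$ and $a'$, the corresponding functions $f_\beta$ agree at all $(t,\xi)$ with $\xi\notin B_a\cup B_{a'}$, and that the same is true of $h_\beta$. For $f_\beta$, this holds because $X$ depends on $v$ only through $\|v\|$. For $h_\beta$, it is clear if $\|\xi\|\ge3/4$.

For $\|\xi\|<3/4$, we need the distance from $(t-1/\beta,\xi)$ to $T_v(\xi)$. The segment $[\xi,\xi+v(\xi)]$ lies in $Q$. Projecting $\zeta$ onto it increases neither $\|\zeta-\xi\|$ nor $\|\zeta-\xi-v(\xi)\|$. Thus we may restrict $\zeta$ to this segment, and the distance depends only on $t$, $\xi$, and $\|v(\xi)\|$. This proves the claim.

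Now fix $y$ and $\beta$. Computing $\nabla f_\beta^*(y)$ is a convex subproblem whose answers exist and have $u(w)=C\nabla f_\beta^*(y)$. The same holds for $h_\beta^*$, after minimizing over the variable $t$, on which $S$ does not depend. By Lemma 5.2, the points $C\nabla f_\beta^*(y)$ for the different centers form a set of diameter at most $4\sqrt\eta\le\Delta/2$. This set meets at most one ball $B_a$.

For any two other centers, the functions $f_\beta$ agree near the maximizer defining either conjugate. A local maximizer of a concave function is global, so the values and gradients of the two conjugates at $y$ coincide. The same argument applies to $h_\beta^*$. Hence each evaluation has a default result that is correct for all but at most two centers.

Fix the random choices of an algorithm with $q$ evaluations, and run it with the default results. This run is correct for all but $2q$ centers, and its output is successful for at most one of the remaining centers. Averaging over the centers bounds the worst-case success probability by $(2q+1)/K$. Thus $q=\Omega_m(\varepsilon^{-m/2})$.

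The last assertion follows from Lemma 2.2 (a), at the cost of one more evaluation. □

For $m=1$, minimizing the dual gap function by any first-order method thus needs order $\varepsilon^{-1/2}$ evaluations on these instances. Algorithm 3.3 solves them with $O(\log(1/\varepsilon))$ subproblems.

## 6 Final Remarks

Under Assumption 3.1, the dual variable of [8, 14] gives a globally convergent method of optimal order in $\varepsilon$. The method uses the direction of a fixed point residual, which the scalar gap function does not retain. Theorem 5.3 also limits other smooth reformulations. If one evaluation takes a bounded number of convex subproblems, no such reformulation can solve the whole class at a rate $O(\varepsilon^{-p})$ with $p$ independent of $m$.

Our bounds are sharp in $\varepsilon$ for fixed $m,\rho,R,M$. We do not claim that their dependence on these parameters is optimal. The case $\rho=0$ remains open; there the dual problem may have no solution, as in [14, Example 3.14]. We also leave open the optimal exponent for nonmonotone operators when $k$ is much smaller than $n$.
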